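# Angle-based Multicategory Classification with an Unknown Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-margin classifiers are justified by Fisher consistency, but a linear fit can lose this property when the loss does not suit the data. We ask whether the loss has to be chosen at all. Suppose that some unknown convex, strictly decreasing angle-based loss has an affine population minimizer that avoids the kinks of the loss. For $K$ classes and any covariate distribution on $\mathbb R^d$, we give an algorithm that comes within $\varepsilon$ of the Bayes risk in time polynomial in the size of its input. For losses of Lee–Lin–Wahba type it needs $(Kd/\varepsilon)^{O(K)}$ observations. For own-margin losses, which include angle-based distance-weighted discrimination and its hybrid with the support vector machine, it needs $(Kd/(\rho\varepsilon))^{O(K)}$ observations, provided that all conditional class probabilities are at least $\rho$. If the classes share one loss, the output can be a linear classifier. For statistical query algorithms, which include a version of ours, both restrictions are necessary. The exponent must grow linearly in $K$, and without the bound $\rho$ the own-margin problem is exponentially hard in $d$ for three classes.

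**Keywords:** Angle-based classification, Fisher consistency, Imbalanced data, Statistical queries, Unknown link

## 1. Introduction

The choice of a loss function is central to large-margin classification. The support vector machine (SVM) uses the hinge loss. Distance-weighted discrimination (DWD) replaces it with an inverse distance to reduce data piling (Marron et al., 2007). Qiao and Zhang (2015) mixed the two losses and added an auxiliary intercept to cope with imbalanced classes.

With more than two classes, two constructions are standard. An own-margin loss rewards the score of the observed class (Zou et al., 2008; Zhang and Liu, 2014). A Lee–Lin–Wahba loss penalizes the scores of the other classes (Lee et al., 2004; Zhang, 2004). Sun et al. (2017) used the first construction for their multicategory distance-weighted SVM (MDWSVM). Their aim was a linear classifier that stays close to the Bayes rule under imbalance.

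The usual guarantee for such methods is Fisher consistency, which concerns the minimizer of the risk over all functions. It carries over to a linear fit when that minimizer is affine, and whether this happens depends on the loss. With an unsuitable convex loss, even random label noise can make a linear fit no better than guessing (Long and Servedio, 2010). It is therefore natural to ask for one efficient method that reaches the Bayes risk whenever *some* loss has an affine minimizer.

For two classes this is the monotone single-index problem. Kalai (2004), Kalai and Sastry (2009) and Kakade et al. (2011) solved it under Lipschitz and scale conditions; see Hu et al. (2024) for recent developments. Wang et al. (2025) allow discontinuous links under Gaussian covariates, and Blum et al. (1998) treat random label noise under arbitrary covariates.

Less is known for three or more classes, which is our focus. Agarwal et al. (2014) learn a well-conditioned link whose inverse lies in the span of a given basis. Diakonikolas et al. (2025) showed that a linear Bayes rule is not enough: three classes with random label noise are already hard for statistical query algorithms. To our knowledge, no efficient distribution-free method has been given for either loss family above when the loss is unknown.

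In this paper, we give such a method for every fixed $K$. It needs no margin, moment or Lipschitz condition. For own-margin losses it needs class probabilities bounded away from zero, while for Lee–Lin–Wahba losses it does not. We prove that this difference is intrinsic for statistical query algorithms. We also prove that, for these algorithms, our exponent $O(K)$ has the optimal order.

Section 2 introduces the two models and the algorithm. Section 3 states the guarantees, and Section 4 states the lower bounds. Section 5 discusses limitations. All proofs are in the appendix.

## 2. Methodology

In this section, we identify the distributions for which a loss has an affine minimizer. We then explain the idea of the algorithm and describe its implementation.

### 2.1 Angle-based Losses

Let $X\in\mathbb R^d$, $Y\in\{1,\dots,K\}$ with $K\ge2$, and $p_j(x)=\Pr(Y=j\mid X=x)$. The excess risk of a classifier $\hat y$ is $E\{\max_jp_j(X)-p_{\hat y(X)}(X)\}$.

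Let $W_1,\dots,W_K\in\mathbb R^{K-1}$ be the vertices of a regular simplex centered at the origin. A function $f:\mathbb R^d\to\mathbb R^{K-1}$ has scores $u_j(x)=\langle f(x),W_j\rangle$ and predicts $\arg\max_ju_j(x)$, with ties broken by index. The affine functions $f(x)=B^Tx+\beta$ correspond exactly to the $K$-tuples of affine scores with $\sum_ju_j=0$.

Given convex, strictly decreasing functions $\ell_1,\dots,\ell_K$ on $\mathbb R$, the own-margin loss and the Lee–Lin–Wahba loss are
$$L_{\rm I}(f,y)=\ell_y(u_y),\qquad L_{\rm II}(f,y)=\sum_{j\ne y}\ell_j(-u_j).$$
Letting $\ell_j$ depend on $j$ covers class weights and auxiliary intercepts. For example, MDWSVM with intercept difference $\Delta$ has the form $L_{\rm I}$ with
$$\ell_j(u)=\alpha\ell_D(u+\langle\Delta,W_j\rangle)+(1-\alpha)\ell_S(u),$$
where $\ell_D$ and $\ell_S$ are the DWD and hinge losses.

### 2.2 From Losses to Probability Models

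Consider the models
$$\text{Model I:}\quad p_j(x)=\frac{\psi_j(u_j(x))}{\sum_k\psi_k(u_k(x))},\qquad\quad \text{Model II:}\quad \frac{1-p_j(x)}{K-1}=\frac{\psi_j(-u_j(x))}{\sum_k\psi_k(-u_k(x))},$$
each required to hold almost surely. The $u_j$ are unknown affine functions with sum zero. The *links* $\psi_j:\mathbb R\to(0,\infty)$ are unknown and nondecreasing, and they may have jumps and flat pieces. The law of $X$ is otherwise unrestricted.

We say that the link is *common* if $\psi_1=\dots=\psi_K$. We say that there is *overlap* $\rho>0$ if $\min_jp_j(X)\ge\rho$ almost surely.

The next statement is a version of the probability formulas in Zhang (2004) and Zhang and Liu (2014).

**Proposition 1** *Suppose that an affine $f$ minimizes the conditional risk of $L_{\rm I}$ (respectively $L_{\rm II}$) at almost every $x$, and that each $\ell_j$ is almost surely differentiable at $u_j(X)$ (respectively $-u_j(X)$). Then Model I (respectively Model II) holds with $\psi_j=-1/\ell_j'$, where $\ell_j'$ is the right derivative.*

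To treat both models together, put $Z_j=\mathbb I(Y=j)$ in Model I and $Z_j=\mathbb I(Y\ne j)/(K-1)$ in Model II. After changing the sign of the scores in Model II, the vector $q(x)=E(Z\mid X=x)$ satisfies
$$q_j(x)=\frac{\psi_j(u_j(x))}{\sum_k\psi_k(u_k(x))},\qquad \sum_ju_j=0.\tag{1}$$

### 2.3 Finding a Reference Class

We maintain a piecewise constant estimate of $q$. On each of its level sets, we test whether the residuals are correlated with suitably weighted affine functions. A correlation leads to a better estimate. This boosting scheme follows Kalai (2004) and Hébert-Johnson et al. (2018). The weights are related to the scatter estimator of Maronna (1976), and to the rescaling methods of Blum et al. (1998) and Diakonikolas et al. (2021).

The new step is to show that $q$ is nearly constant on a level set where no correlation is found. Comparing two classes does not suffice. Their log odds is a difference of two monotone functions of different scores, and the two effects can cancel.

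We first use the sum-to-zero identity, which removes the unknown denominator in (1). It shows that the link of at least one class is almost constant on the level set. That class then serves as a reference for all the others. The two steps need weights at different scales, but the algorithm never has to identify the reference class.

### 2.4 Implementation

Write $D=d+1$ and $\tilde x=(1,x^T)^T$. We may take $\varepsilon$ and $\rho$ to be reciprocals of integers. Put $\varepsilon_0=\varepsilon/(4K)$, and in Model II put $\rho=\varepsilon_0/4$. With $\kappa_s=64D^2/\theta_s$ for $s=1,2$, define
$$\theta_2=\frac{\rho\varepsilon_0}{18},\qquad \theta_1=\frac{\rho^2\theta_2^2}{250\kappa_2},\qquad \gamma=\frac{\rho\theta_1^2}{50\kappa_1},\qquad \eta=\Big\lceil\frac{13}{\rho\gamma}\Big\rceil^{-1},\tag{2}$$
and let $G=(1+1/\eta)^K$ and $\zeta=\varepsilon_0/(3KG)$.

The algorithm works on a finitely supported law of $X$, such as the empirical law. It uses a number $R\ge1$, specified in the appendix, whose logarithm is polynomial in $K$, $d$ and the bit length of the data.

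**Weighting routine.** The input is a law of $X$ and $\theta\in(0,1)$. Let $\kappa=64D^2/\theta$. For a nonsingular $D\times D$ matrix $A$, put
$$b(x)=A\tilde x,\qquad \phi(x)=\frac1{\max(1,\|b(x)\|)},\qquad S=E(\phi^2bb^T)+R^{-2}AA^T.$$
Start from $A=I$ and repeat the following.

1. If the estimate of $\Pr(\|b\|>2)$ exceeds $3\theta/4$, replace $A$ by $A/2$.
2. Otherwise form a symmetric estimate $\hat S$, with entries rounded to multiples of $1/\kappa$. If some $v$ satisfies $v^T\hat Sv<\theta\|v\|^2/(32D)$, replace $A$ by $(I+vv^T/\|v\|^2)A$.
3. If neither update applies, return $\phi$ and $b$.

The resulting *tests* are $\mathbb R^d$ and the sets
$$\{x:\ \pm\phi(x)b_k(x)>r\},\qquad 1\le k\le D,\quad r\in\{\eta,2\eta,\dots,1\}.$$

**Main algorithm.** The estimate $h$ takes values in $\{0,\eta,\dots,1\}^K$. Its level sets $C=\{x:h(x)=v\}$ are called *cells*. Start from $h=0$.

1. For every cell with estimated probability at least $2\zeta$, run the weighting routine on the conditional law of $X$, once with $\theta_1$ and once with $\theta_2$.
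2. For every such cell, each of its tests $U$ and each $j$, estimate $E\{\mathbb I_U(X)(Z_j-v_j)\mid X\in C\}$.
3. If an estimate has absolute value at least $2\eta$, choose one such estimate. Move $h_j$ on $C\cap U$ by $\eta$ in the direction of its sign, and return to Step 1.
4. Otherwise output $\hat p=h$ in Model I, or $\hat p_j=1-(K-1)h_j$ in Model II.

On a sample, all estimates are sample averages. The algorithm can also be run as a *statistical query algorithm* (Kearns, 1998). Such an algorithm chooses functions $\chi(x,y)\in[-1,1]$ adaptively, and receives $E\chi(X,Y)$ up to an arbitrary error of at most $\tau$, the *tolerance*.

## 3. Theoretical Properties

Throughout this section, let $\varepsilon,\delta\in(0,1)$ and assume one of the following:

- Model I holds with a known overlap $\rho$. In this case put $\Lambda=Kd/(\rho\varepsilon)$.
- Model II holds. In this case put $\Lambda=Kd/\varepsilon$.

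We write $C_0$ for a sufficiently large absolute constant. Our main theorem shows that the class probabilities can be estimated without knowing the loss.

**Theorem 2** *(a) Given $n\ge\Lambda^{C_0K}\log(2/\delta)$ independent observations, the algorithm returns $\hat p$ such that, with probability at least $1-\delta$,*
$$E\|\hat p(X)-p(X)\|_1\le\varepsilon.\tag{3}$$
*In particular, $\arg\max_j\hat p_j$ has excess risk at most $\varepsilon$. For rational data, the running time is polynomial in the total bit length of the sample.*

*(b) If $X$ has $L$-bit integer coordinates, then (3) is achieved with $\Lambda^{C_0K}L^{C_0}$ statistical queries of tolerance $\Lambda^{-C_0K}$.*

The sample size does not depend on the links, the coefficients of the scores, or the scale and tails of $X$.

We next consider imbalance. Changing the class proportions in Model I only multiplies each link by a constant. Hence Model I holds for equal proportions if it holds for any positive proportions.

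**Corollary 3** *Suppose that the assumption of this section holds for the equal-weight mixture of the class distributions. Suppose also that every class has at least $\Lambda^{C_0K}\log(2/\delta)$ independent observations. Then one can compute $\hat p$ in polynomial time such that, with probability at least $1-\delta$, for all prior vectors $\pi$ simultaneously, $\arg\max_j\pi_j\hat p_j$ has excess risk at most $\varepsilon$ under $\pi$.*

Only the size of the smallest class matters. The uniform prior gives the average within-group error used by Sun et al. (2017).

With a common link the Bayes rule is linear, and we can return a classifier of the same form.

**Theorem 4** *Suppose in addition that the link is common. From $n\ge\Lambda^{C_0K}\log(2/\delta)$ observations one can compute $\hat B$ and $\hat\beta$ in polynomial time such that, with probability at least $1-\delta$, the rule $\arg\max_j\langle\hat B^Tx+\hat\beta,W_j\rangle$ has excess risk at most $\varepsilon$.*

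## 4. Limits on Computation

In this section, we examine the exponent and the overlap condition. An algorithm *achieves* excess risk $\varepsilon$ on a family of distributions if it does so with probability at least $2/3$, for every member of the family and all valid answers to its queries. Its output may be any classifier. Below, $c_1>0$, $K_0$ and $d_0$ are absolute constants.

**Theorem 5** *Let $d\ge K\ge K_0$. Consider either Model I or Model II, with a common link, overlap $1/(2K)$ and $X\in\{0,1\}^d$. A statistical query algorithm with tolerance at least $(2d/K)^{-c_1K}$ that achieves excess risk $1/(20K^4d)$ needs at least $(2d/K)^{c_1K}$ queries.*

For $d\ge K^2$, Theorems 2(b) and 5 show that the complexity of this problem is $d^{\Theta(K)}$. Here complexity is the larger of the number of queries and the inverse tolerance.

**Theorem 6** *Let $K=3$ and $d\ge d_0$. Consider Model I with a common link, $X\in\{0,1\}^d$ and all class proportions at least $1/5$, but with no overlap condition. A statistical query algorithm with tolerance at least $2^{-c_1d}$ that achieves excess risk $1/(5d^2)$ needs at least $2^{c_1d}$ queries.*

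Under Model II the same task has polynomial complexity, by Theorem 2(b). Thus the two loss families are exponentially separated for statistical query algorithms once the loss is unknown.

Both proofs hide the informative labels in two nearly coincident clusters whose effects cancel. Related hidden-direction constructions appear in Diakonikolas et al. (2017, 2025), and the latter also uses a mixture identity for the labels. Sherstov (2013) used random modular weights to study pairs of halfspaces. The additional step here is to realize such an instance with one monotone link and scores that sum to zero.

## 5. Discussion

For a fixed number of classes, the loss need not be known in order to approach the Bayes risk in polynomial time. It is enough that some Lee–Lin–Wahba loss is correctly specified in the sense of Proposition 1. The same holds for own-margin losses under overlap.

The constants in our exponents are large, and the method is not intended for samples smaller than the dimension. We estimate the probabilities and the decision rule, but not the links or the true coefficients, which need not be identifiable. The lower bounds apply only to statistical query algorithms.

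Theorem 5 uses an accuracy that decreases with $d$. We do not know whether the exponent of $d$ must grow with $K$ when the accuracy is independent of $d$.

## Appendix A.

We first prove two lemmas and then the results of Sections 2 to 4. We write $t^\pm=\max(\pm t,0)$, and $\|a\|$ for the Euclidean norm of the coefficient vector of an affine function $a$.

**The number $R$.** Fix a finite set containing the support of $X$. Consider linear systems in affine functions $a_1,\dots,a_K$ that consist of $\sum_ja_j=0$ and any collection of constraints
$$a_j(x)-a_j(x')\ge1,\qquad a_j(x)=a_j(x'),\qquad \pm a_j(x)\ge1,\qquad a_j(x)=0,$$
with $x,x'$ in that set. Choose $R\ge1$ so that every feasible system has a solution with $\max_j\|a_j\|\le R$. Such an $R$ exists because there are finitely many systems. For $L$-bit rational coordinates one can take $\log R=\mathrm{poly}(K,d,L)$, whatever the number of constraints (Schrijver, 1986, Chapter 10).

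**Lemma 7** *Suppose that the weighting routine receives expectations with error at most $1/(2\kappa)$. It stops after a number of steps polynomial in $D$, $1/\theta$, $\log R$ and $\log\max\|\tilde x\|$. Its output satisfies $\Pr(\phi<1/2)\le\theta$. Moreover, every affine $a$ with $\|a\|\le R$ can be written as $a=\sum_kw_kb_k$ with*
$$\|w\|_1\le\kappa(1+E\phi|a|).\tag{4}$$

**Proof.** Put $\lambda=\theta/(4D)$ and
$$\Phi(A)=E\log\max(1,\|A\tilde X\|^2)+R^{-2}\|A\|_F^2-\lambda\log\det(A^TA).$$
Minimizing the last two terms over each singular value gives $\Phi\ge-2\lambda D\log R$. Also $\Phi(I)\le D+2\log\max\|\tilde x\|$.

When $A$ is halved, $\Pr(\|b\|>2)>\theta/2$. Hence $\Phi$ decreases by at least $(\theta/2-\lambda D)\log4\ge\lambda/2$.

For the other update, normalize $\|v\|=1$. The operator norm of $\hat S-S$ is at most $D/\kappa=\lambda/16$, so $v^TSv\le\lambda/4$. Since $\|(I+vv^T)z\|^2=\|z\|^2+3(v^Tz)^2$, the first two terms of $\Phi$ increase by at most $3v^TSv$ in total. The last term decreases by $\lambda\log4$. Again $\Phi$ decreases by at least $\lambda/2$, which bounds the number of steps.

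At termination, $\Pr(\|b\|>2)\le\theta$ and $S\succeq\theta I/(64D)$. Write $a=w^Tb$, so that $\|A^Tw\|=\|a\|\le R$ and $\phi|a|\le\|w\|$. Then
$$\frac{\theta}{64D}\|w\|^2\le E\phi^2a^2+1\le\|w\|E\phi|a|+1.$$
Considering $\|w\|\ge1$ and $\|w\|<1$ separately gives $\|w\|\le(64D/\theta)(1+E\phi|a|)$, and (4) follows. ■

A rational $v$ can be found by symmetric Gaussian elimination. After $t$ steps, $\|A\|\le2^t$. Since $\hat S$ is rounded, the bit lengths of the update matrices have a common polynomial bound. Their product $A$ therefore has polynomial bit length.

The next lemma is the main step.

**Lemma 8** *Let $X$ have finite support, let $q$ satisfy (1), and put $m_j=Eq_j$ and $r_j=q_j/m_j-1$. Assume that all $m_j\ge\rho$, and that at each support point at most one $q_j$ is less than $\rho$. For $s=1,2$, let $(\phi_s,b^s)$ be an output of the weighting routine that satisfies Lemma 7 with $\theta_s$. If*
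$$|E\phi_sb^s_kr_j|\le\gamma\quad\text{for all }s,k,j,$$
*then $E\|q-m\|_1\le\varepsilon_0$.*

**Proof.** Put $N_s(a)=1+E\phi_s|a|$. By (4), every affine $a$ with $\|a\|\le R$ satisfies
$$\phi_s|a|\le\kappa_sN_s(a),\qquad |E\phi_sar_j|\le\gamma\kappa_sN_s(a).\tag{5}$$

*Step 1: centering the scores.* Only finitely many values of each link matter. By interpolation, we may assume that $\log(\psi_j/m_j)$ is continuous, is nondecreasing, and tends to $\pm\infty$ at $\pm\infty$. The function
$$t\mapsto\sum_j\int_0^{t_j}\log\{\psi_j(v)/m_j\}\,dv$$
then attains its minimum on $\sum_jt_j=0$. At a minimizer, all the ratios $\psi_j(t_j)/m_j$ are equal.

Put $a_j=u_j-t_j$ and $g_j=\psi_j(u_j)/\psi_j(t_j)$. Then $\sum_ja_j=0$, and $q_j/m_j=c\,g_j$ for a function $c(x)>0$ that does not depend on $j$. Each $g_j$ is a nondecreasing function of $a_j$ that equals one at zero.

By scaling and the definition of $R$, we can replace the $a_j$ by affine functions with norm at most $R$ and sum zero, such that the order of the numbers $0$ and $a_j(x)$ is preserved for each $j$, including ties, and all nonzero values have absolute value at least one. The properties just stated remain true.

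Define
$$e_j=c(g_j-1)=q_j/m_j-c=r_j+1-c.$$
At every point some $a_j$ is nonnegative, so $c\le q_j/m_j\le1/\rho$ for that $j$. Consequently,
$$|e_j|\le1/\rho,\qquad e_ja_j\ge0,\qquad \sum_je_ja_j=\sum_jr_ja_j,\qquad Ee_j=\bar e:=1-Ec.\tag{6}$$

*Step 2: two tail inequalities.* Let $(\phi,\theta)$ be either $(\phi_1,\theta_1)$ or $(\phi_2,\theta_2)$. Put $H_j^\pm=\{\pm(g_j-1)>\theta\}$ and $H_j=H_j^+\cup H_j^-$. We claim that, for each sign,
$$Ee_j^\pm>3\theta/\rho\quad\Longrightarrow\quad E\phi|a_j|\mathbb I_{H_j^\pm}\ge\frac\theta5(1+E\phi a_j^\pm).\tag{7}$$

Take the plus sign; the other case is symmetric. We have $e_j^+\le\theta/\rho$ outside $H_j^+$ and $e_j^+\le1/\rho$ everywhere. Thus $\Pr(H_j^+)>2\theta$, and $\Pr(H_j^+\cap\{\phi\ge1/2\})>\theta$.

Let $a_*\ge1$ be the minimum of $a_j$ on $H_j^+$. Then $I:=E\phi a_j\mathbb I_{H_j^+}\ge a_*\theta/2$. By monotonicity, $a_j<a_*$ outside $H_j^+$. Since $\phi\le1$, we get $1+E\phi a_j^+\le2a_*+I\le5I/\theta$. This proves (7).

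Next put $F_j=\{c<\rho/2,\ a_j\le0\}$. On $F_j$ we have $q_j\le cg_j<\rho$. Every other class then has $q_k\ge\rho$, so
$$e_k\ge\rho/2\quad\text{and}\quad a_k>0\qquad\text{on }F_j,\text{ for all }k\ne j.\tag{8}$$
Hence the sets $F_j$ partition $\{c<\rho/2\}$. On $H_j\setminus F_j$ we have $|e_j|\ge\rho\theta/2$, by the definition of $e_j$ if $c\ge\rho/2$ and by (8) otherwise. Therefore
$$|a_j|\mathbb I_{H_j}\le\frac2{\rho\theta}e_ja_j+|a_j|\mathbb I_{F_j}.\tag{9}$$

*Step 3: a reference class exists.* Use $(\phi_1,\theta_1)$. On $F_j$, (8) gives $|a_j|=\sum_{k\ne j}a_k\le(2/\rho)\sum_ke_ka_k$. Summing (9) and applying (6), (5) and (2), we obtain
$$\sum_jE\phi_1|a_j|\mathbb I_{H_j}\le\frac4{\rho\theta_1}\sum_jE\phi_1r_ja_j\le\frac{2\theta_1}{25}\sum_jN_1(a_j).\tag{10}$$

Suppose that $Ee_j^+>3\theta_1/\rho$ for every $j$. Since $\sum_ja_j^+=\frac12\sum_j|a_j|$, (7) makes the left side of (10) at least $(\theta_1/10)\sum_jN_1(a_j)$. This is a contradiction. Hence some class $j_0$ has $Ee_{j_0}^+\le3\theta_1/\rho$.

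In the same way, some class $k$ has $Ee_k^-\le3\theta_1/\rho$. All the $e_j$ have the same mean, so
$$|\bar e|\le3\theta_1/\rho,\qquad E|e_{j_0}|=2Ee_{j_0}^+-\bar e\le9\theta_1/\rho.\tag{11}$$

*Step 4: the other classes.* Use $(\phi_2,\theta_2)$ and fix $j\ne j_0$. We have $e_j=r_j-r_{j_0}+e_{j_0}$, and (8) gives $\mathbb I_{F_j}\le(2/\rho)|e_{j_0}|$. By (9), (5), (11) and (2),
$$E\phi_2|a_j|\mathbb I_{H_j}\le\frac{4\kappa_2}{\rho\theta_2}\big(\gamma+E|e_{j_0}|\big)N_2(a_j)\le\frac{40\kappa_2\theta_1}{\rho^2\theta_2}N_2(a_j)<\frac{\theta_2}5N_2(a_j).$$
By (7), $Ee_j^+$ and $Ee_j^-$ cannot both exceed $3\theta_2/\rho$. Therefore
$$E|e_j|=2\min(Ee_j^+,Ee_j^-)+|\bar e|\le9\theta_2/\rho.$$
This bound also holds for $j_0$, by (11).

Finally, $\sum_jm_jr_j=0$ implies $r_j=e_j-\sum_km_ke_k$. Hence
$$E\|q-m\|_1=\sum_jm_jE|r_j|\le18\theta_2/\rho=\varepsilon_0.\qquad■$$

**Proof of Proposition 1.** The conditional risk of $L_{\rm I}$ is $\sum_jp_j\ell_j(u_j)$. At a minimizer subject to $\sum_ju_j=0$, all the numbers $p_j\ell_j'(u_j)$ are equal. Their common value is negative, because some $p_j$ is positive and $\ell_j'<0$. Thus $p_j$ is proportional to $-1/\ell_j'(u_j)$, which is positive and nondecreasing in $u_j$. For $L_{\rm II}$, apply the same argument to $\sum_j(1-p_j)\ell_j(-u_j)$. ■

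**Proof of Theorem 2.** First let $X$ have finite support, and suppose that all unconditional expectations are supplied with error at most $\tau=\zeta\eta$. A processed cell has probability at least $\zeta$. Ratios of estimates give its conditional expectations with error at most $2\tau/(2\zeta)=\eta$. This is accurate enough for Lemma 7.

At an update, the true conditional residual has the estimated sign and absolute value at least $\eta$. The new value of $h_j$ therefore remains in $[0,1]$. Moreover, $E\|h-q\|_2^2$ decreases by at least $\Pr(C)(2\eta^2-\eta^2)\ge\zeta\eta^2$. Its initial value is at most one, so there are at most $T=\lceil1/(\zeta\eta^2)\rceil$ updates.

At termination, condition on a processed cell $\{h=v\}$ and let $m$ be the conditional mean of $q$. Every test satisfies $|E\mathbb I_U(q_j-v_j)|\le3\eta$. Taking $U=\mathbb R^d$ gives $|m_j-v_j|\le3\eta$, and hence $|E\mathbb I_U(q_j-m_j)|\le6\eta$ for all tests.

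A number $t\in[-1,1]$ differs by at most $\eta$ from $\eta\sum_r\{\mathbb I(t>r)-\mathbb I(-t>r)\}$, where $r$ runs over $\eta,2\eta,\dots,1$. Thus
$$|E\phi_sb_k^s(q_j-m_j)|\le13\eta\le\rho\gamma.$$

In Model I, overlap now gives all the hypotheses of Lemma 8. In Model II, at most one $p_j$ exceeds $1/2$, so at most one $q_j$ is below $1/(2K-2)$, which exceeds $\rho$. Lemma 8 therefore applies unless some $m_j<\rho$. In that case, $q$ is at $\ell_1$ distance exactly $2q_j$ from the fixed vector with entries $\mathbb I(k\ne j)/(K-1)$. This gives $E\|q-m\|_1\le4\rho=\varepsilon_0$ directly.

Every processed cell thus has conditional error at most $\varepsilon_0+3K\eta\le2\varepsilon_0$. The other cells have total probability at most $3\zeta G$, and $\|h-q\|_1\le K$ everywhere. Unconditionally,
$$E\|h-q\|_1\le3\varepsilon_0.\tag{12}$$
Since $\|\hat p-p\|_1\le K\|h-q\|_1$, (3) follows. By (2), $1/\eta=\Lambda^{O(1)}$, so $G$, $T$ and $1/\tau$ are $\Lambda^{O(K)}$. With Lemma 7, this proves (b).

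For (a), we use a standard consequence of symmetrization and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26). Suppose that a class of $[-1,1]$-valued functions has at most $\Pi$ restrictions to any $n$ points. Then, with probability at least $1-\delta$, all its sample means are within
$$O\Big(\sqrt{\log(2\Pi/\delta)/n}\Big)\tag{13}$$
of their expectations.

A test other than $\mathbb R^d$ equals $\{\pm b_k>r\}\cap\{b_k^2>r^2\|b\|^2\}$. Positivity sets of polynomials of degree at most two have VC dimension at most $D^2$. By Sauer's lemma, all possible tests together have at most $(n+1)^{2D^2}$ restrictions. An update is specified by a cell value, a class, a sign and a test.

Let $h$ range over all estimates reachable in at most $T$ updates. The functions
$$\mathbb I(h=v)\,\mathbb I_U\,(Z_j-q_j)\qquad\text{and}\qquad\|h-q\|_1/K$$
then have $\log\Pi=O\{TD^2\log(KGn)\}$. For the stated $n$, (13) is at most $\tau$.

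On this event, apply the preceding analysis to the empirical law of $X$ with the true conditional mean $q$. Queries that involve only $X$ are answered exactly. The others have error at most $\tau$, because functions of the first kind above have mean zero. By induction the algorithm makes at most $T$ updates, and (12) holds for the empirical law.

Passing to the population adds at most $K\tau\le\varepsilon_0$, which proves (3). The running time follows from Lemma 7 and the remark after it. Finally, the pointwise excess risk of $\arg\max_j\hat p_j$ is at most $\|\hat p-p\|_1$. ■

**Proof of Corollary 3.** Draw labels uniformly at random, and pair each with the next unused observation from that class. This produces an independent sample from the equal-weight mixture, of size equal to the smallest class size. Apply Theorem 2 with accuracy $\varepsilon/K$.

With $p$ and $E$ referring to this mixture, the risk of $\hat y$ under $\pi$ is $1-KE(\pi_{\hat y}p_{\hat y})$. The excess risk of $\arg\max_j\pi_j\hat p_j$ is therefore at most $KE\sum_j\pi_j|\hat p_j-p_j|\le\varepsilon$. ■

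**Proof of Theorem 4.** In either model, a common link implies that $u_j(x)>u_k(x)$ whenever $p_j(x)>p_k(x)$, where $u$ denotes the original scores.

Run the algorithm with accuracy $\varepsilon'=\varepsilon^2/(16KD)$. By the empirical form of (12), the sample mean of $\|\hat p-p\|_1$ is at most $\varepsilon'$. Call an observation *bad* if this error exceeds $\varepsilon/4$. At most $4\varepsilon'n/\varepsilon$ observations are bad.

To observation $i$ attach the convex set of affine $\hat f$ whose scores satisfy
$$\hat u_j(x_i)-\hat u_k(x_i)\ge1\quad\text{whenever}\quad\hat p_j(x_i)>\hat p_k(x_i)+\varepsilon/4.$$
A large multiple of the true $f$ belongs to the sets of all observations that are not bad.

While the remaining sets have empty intersection, find a minimal subfamily with empty intersection and delete its observations. This takes polynomially many linear programs. By Helly's theorem, each deleted group has at most $(K-1)D+1\le KD$ members, and it must contain a bad observation. So the fraction of observations that are bad or deleted is at most $4KD\varepsilon'/\varepsilon=\varepsilon/4$.

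Take $\hat f$ in the final intersection. At a retained observation, its prediction $\hat y$ satisfies $\hat p_{\hat y}\ge\max_j\hat p_j-\varepsilon/4$. If the observation is not bad, then $p_{\hat y}\ge\max_jp_j-\varepsilon/2$. The sample mean of $\max_jp_j-p_{\hat y}$ is thus at most $3\varepsilon/4$. Linear rules have at most $(n+1)^{K^2D}$ restrictions, so (13) completes the proof. ■

**The hard distributions.** Let $N,M\ge2$ and $Q=\lfloor M^{N/3}\rfloor$, and assume $Q^{1/4}\ge100N^3$. Let $\mathcal X\subset\{0,1\}^{NM}$ consist of the vectors with exactly one nonzero entry in each of $N$ blocks of length $M$. Write $E_0$ for expectation under the uniform law on $\mathcal X$.

For a table $s=(s_1,\dots,s_{NM})$ with entries in $\{0,\dots,Q-1\}^2$, put $V(x)=\sum_rx_rs_r$. With $\nu=(1,N+1)$ and $k\in\{0,\dots,N-1\}^2$, define
$$I_\pm=Q^2\,\mathbb I(V\equiv\pm\nu\bmod Q),\qquad J_k=Q^2\{\mathbb I(V=Qk+\nu)-\mathbb I(V=Qk-\nu)\}.$$
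Let $k^*$ maximize $E_0\mathbb I(V=Qk+\nu)$. Put $\sigma(x)=\pm1$ if $V(x)=Qk^*\pm\nu$, and $\sigma(x)=0$ otherwise.

Fix probability vectors $p^+(x),p^0(x),p^-(x)$ that do not depend on $s$ and have the following properties.

- **(A)** There are constants $\omega_\pm\ge1/3$ with sum one such that $\omega_+p^++\omega_-p^-=p^0$.
- **(B)** There are a class $j^*$ and a constant $\Delta>0$ such that $p^+_{j^*}\ge p^+_j+\Delta$ for all $j\ne j^*$, and $p^-_{j^*}\le\max_jp^-_j-\Delta$.

Let $I=\omega_+I_++\omega_-I_-$. When $E_0I>0$, let $P_s$ be the law under which $X$ has density $I/E_0I$ with respect to the uniform law and $Y$ has conditional law $p^{\sigma(x)}(x)$.

On the support of $P_s$, the function $\sigma$ is a difference of two halfspace indicators. To see this, write $(v_1,v_2)=V-Qk^*$ and define the affine functions
$$A_\pm=(N+1)\{(N+1)v_1-v_2\}\pm v_1.$$
On the support, $V=Qk\pm\nu$ for some $k\in\{0,\dots,N\}^2$. The expression in braces equals $Q\{(N+1)(k_1-k_1^*)-(k_2-k_2^*)\}$.

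If $k\ne k^*$, this is a nonzero multiple of $Q$. Since $|v_1|\le NQ$, the functions $A_+$ and $A_-$ then have the same sign. If $k=k^*$, then $A_+=\sigma$ and $A_-=-\sigma$. In both cases,
$$\sigma=\mathbb I(A_+>0)-\mathbb I(A_->0).\tag{14}$$

**Lemma 9** *No algorithm with at most $Q^{1/4}$ queries of tolerance $5Q^{-1/4}$ achieves excess risk $\Delta/(4N^2)$ on the family $\{P_s\}$.*

**Proof.** Choose the entries of $s$ independently and uniformly, and fix $\chi:\mathcal X\to[-1,1]$. Two distinct points $x,x'$ use different entries $s_r,s_{r'}$ in some block. Hence $V(x)$ and $V(x')$ are independent and uniform modulo $Q$, and
$$E_s\{E_0\chi(I_\pm-1)\}^2\le Q^2/M^N\le1/Q.$$

Given all entries except $s_r$ and $s_{r'}$, the variables $J_k(x)$ and $J_k(x')$ are independent, with conditional means in $\{-1,0,1\}$. The conditional mean of $J_k(x)$ is nonzero only if $V(x)-s_r$ lies in the symmetric difference of two fixed $Q\times Q$ boxes offset by $2\nu$. This set has at most $4(N+2)Q$ points. Each has probability at most $Q^{-2}$, because $N\ge2$. Also $E_sJ_k(x)^2\le2Q^2$. Therefore
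$$E_s(E_0\chi J_k)^2\le\frac{4(N+2)}Q+\frac{2Q^2}{M^N}\le\frac{9N}Q.$$

Put $t=Q^{-1/4}$. By Markov's inequality, except with probability $10N^3Q^{-1/2}$,
$$|E_0\chi(I_\pm-1)|\le t\quad\text{and}\quad|E_0\chi J_k|\le t\ \text{ for all }k.\tag{15}$$

Fix the randomness of the algorithm. For a query $\chi(x,y)$, define
$$\chi^0=\sum_y\chi(\cdot,y)p^0_y,\qquad \chi^1=\frac12\sum_y\chi(\cdot,y)(p^+_y-p^0_y),$$
and answer $E_0\chi^0$. The queries and the output $\hat y$ then do not depend on $s$.

Apply (15) to every $\chi^0$ and $\chi^1$, to the constant one, and to $\mathbb I(\hat y=j^*)$. There are at most $4Q^{1/4}$ such functions. So (15) holds for all of them with probability at least $1-40N^3t\ge0.6$.

On this event, property (A) gives
$$E_{P_s}\chi=\frac{E_0I\chi^0+2\omega_+E_0J_{k^*}\chi^1}{E_0I}.$$
This is within $4t/(1-t)\le5t$ of $E_0\chi^0$, so all the answers are valid.

By the choice of $k^*$, we have $Q^2E_0\mathbb I(\sigma=1)\ge(1-t)/N^2$. By (B), the excess risk is at least
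$$\frac{\Delta Q^2}{3E_0I}E_0\{\mathbb I(\sigma=1,\hat y\ne j^*)+\mathbb I(\sigma=-1,\hat y=j^*)\}=\frac{\Delta}{3E_0I}\big\{Q^2E_0\mathbb I(\sigma=1)-E_0J_{k^*}\mathbb I(\hat y=j^*)\big\}.$$
The right side is at least $\Delta\{(1-t)/N^2-t\}/\{3(1+t)\}$, which exceeds $\Delta/(4N^2)$.

Let the oracle return $E_0\chi^0$ whenever this is valid, and the true expectation otherwise. Averaging over $s$ and the randomness of the algorithm shows that, for some $s$, the algorithm fails with probability at least $0.6$. ■

**Proof of Theorem 5.** Take $N=\lfloor K/2\rfloor-1$ and $M=\lfloor d/N\rfloor\ge\max(2,\sqrt{2d/K})$, and set unused coordinates to zero. The condition on $Q$ holds when $K_0$ is large. Put $\xi=1/(10Kd)$.

On $\mathcal X$ we can write $A_++(K-1)A_-=\sum_rw_rx_r$. For integers $|r|\le NM+1$, define centers $t_r=\Gamma r-w_r$, where $w_r=0$ outside $1\le r\le NM$. Let $H$ bound $|A_\pm|$ on $\mathcal X$. Choose $\Gamma$ so large that the intervals $[t_r-H,t_r+H]$ are disjoint and ordered by $r$. On these intervals define
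$$\psi(t_r+z)=(1+2\xi r)(1+\xi)^{\mathbb I(z>0)}.$$
These values are nondecreasing and lie in $[1-0.3/K,\,1+0.3/K]$. Extend $\psi$ to a nondecreasing function on $\mathbb R$ with the same bounds.

Let $r_i(x)\in\{1,\dots,NM\}$ be the index of the nonzero coordinate in block $i$. Put $r^*=NM+1$ for Model I and $r^*=-(NM+1)$ for Model II. Assign scores as follows.

- Class 1 has score $t_{r^*}+A_+$, and class 2 has score $t_{r^*}+A_-$.
- Each block $i$ supplies two classes, with scores $t_{r_i(x)}+A_-$ and $t_{-r_i(x)}+A_-$.
- If $K$ is odd, the remaining class has score $t_0+A_-$.

These scores are affine on $\mathcal X$, and their sum there is the constant $2t_{r^*}$. Subtracting their average and translating $\psi$ gives (1) with a common link.

The bounds on $\psi$ give $1/(2K)\le q_j\le1/(K-1)$. So $p=q$ defines Model I, and $p_j=1-(K-1)q_j$ defines Model II. The first has overlap $1/(2K)$.

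For overlap in Model II, we use sharper bounds. When $K_0$ is large, each of the $K$ link values lies within $0.21/K$ of one. The factors $1\pm2\xi r_i$ of each pair sum to two, so the link values sum to at least $K-0.42/K$. Hence
$$p_j\ge1-\frac{(K-1)(1+0.21/K)}{K-0.42/K}\ge\frac1{2K}.$$

To verify (A), divide all link values by $(1+\xi)^{\mathbb I(A_->0)}$ and put $z=1+2\xi r^*$. By (14), class 1 has weight $z(1+\xi)^\sigma$. The other weights depend on $x$ but not on $s$ or $\sigma$, and their sum is the constant $z+K-2$. This defines $q^\sigma(x)$ on all of $\mathcal X$ without reference to $s$.

For each $x$, the vector $q^\sigma(x)$ is an affine function of $q_1^\sigma$, and $q_1^\sigma$ does not depend on $x$. With $o=z/(z+K-2)$,
$$\frac{q_1^+-q_1^0}{q_1^0-q_1^-}=\frac{1+\xi+o}{1+o(1+\xi)}\in[1/2,2].$$
This gives (A) for $q$, and hence for $p$ in both models.

Classes 1 and 2 use the highest center in Model I and the lowest in Model II. Thus (B) holds with $\Delta=\xi/(2K)$, taking $j^*=1$ in Model I and $j^*=2$ in Model II. We have $\Delta/(4N^2)\ge1/(20K^4d)$ and $Q^{1/4}/5\ge(2d/K)^{c_1K}$ for suitable $c_1$ and $K_0$. Lemma 9 completes the proof. ■

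**Proof of Theorem 6.** Take $M=2$, $N=\lfloor d/2\rfloor$ and $p^\sigma=(1/2+\sigma/6,\,1/2-\sigma/6,\,0)$. Properties (A) and (B) hold with $\omega_\pm=1/2$, $j^*=1$ and $\Delta=1/3$.

Let $P_s'$ be the mixture of $P_s$, with weight $2/3$, and a point mass at $(X,Y)=(0,3)$. We approximate $P_s'$ by a law in Model I with the same law of $X$.

Choose $\Gamma>\max_{\mathcal X}|A_\pm|$. Use the scores
$$(\Gamma+A_+,\ \Gamma+A_-,\ -2\Gamma-A_+-A_-)\ \text{ on }\mathcal X,\qquad(-\Gamma,-\Gamma,2\Gamma)\ \text{ at }0.$$
They extend to affine scores with sum zero, because $0$ lies outside the affine hull of $\mathcal X$. For small $\xi>0$, let the common link equal $\xi$ on $(-\infty,0]$, one on $(0,\Gamma]$, and two on $(\Gamma,\infty)$.

By (14), the resulting law is within $O(\xi)$ of $P_s'$ in total variation, uniformly in $s$. Its class proportions are at least $2/9-O(\xi)>1/5$.

For small $\xi$, a query to this law can be simulated by one query to $P_s$ with the same tolerance, since mixing multiplies the error by $2/3$. A classifier with excess risk at most $1/(5d^2)$ under this law has excess risk at most $3/(10d^2)+O(\xi)<1/(12N^2)$ under $P_s$. Since $Q=2^{\Theta(d)}$, the theorem follows from Lemma 9. ■
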